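# The Asymptotic Minimax Kullback-Leibler Risk of Selecting a Forest on Many Attributes with Bounded Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far Suzuki's MDL algorithm for learning a forest can be improved in Kullback-Leibler divergence. We assume that $n$ independent records come from a forest distribution on $R$ attributes with bounded alphabets, and that $R\to\infty$ and $n/\ln R\to\infty$. Every learner that outputs a single forest then has worst-case risk at least $(1-o(1))\frac{R\ln R}{n}\ln\frac{n}{\ln R}$. The MDL algorithm with its recommended parameter estimator attains this bound, including the constant, provided that $\ln\ln R=o(\ln n)$. With heavier smoothing it does so throughout the range. Unrestricted learners have minimax risk $(1+o(1))R\ln R/n$, so the second logarithm is the price of selecting one forest. For equal alphabets we also find the largest penalty that keeps the algorithm asymptotically minimax.

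## 1 INTRODUCTION

The aim of this paper is to find the best accuracy with which one forest, learned from a database, can predict a new record. Suzuki [1] extended the algorithm of Chow and Liu [2] from spanning trees to forests by charging each edge its description length. He justified this by bounding the redundancy per record of the resulting code by

$$\frac{k}{2n}\ln n+O(1/n), \tag{1}$$

where $k$ is the number of parameters of the true model. He also allowed a general penalty in place of $\ln n$, and left the properties of his parameter estimator as a future topic.

A database system, however, works with the learned rule $Q$ rather than with the code. Its excess logarithmic loss on a new record is the divergence $D(P\|Q)$ from the true rule $P$. We ask whether this loss also obeys (1), and whether another penalty, estimator or algorithm would reduce it.

Several authors have bounded the loss from above. Friedman and Yakhini [3] treated MDL for general networks, and Tan, Anandkumar and Willsky [4] treated pruned Chow-Liu trees. In total variation, Daskalakis and Pan [5] showed that $O(R\ln R/\epsilon^2)$ records give accuracy $\epsilon$ for binary trees, which matches a lower bound of Koehler [6].

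The closest work is that of Bhattacharyya, Gayen, Price and Vinodchandran [7]. They showed that the Chow-Liu algorithm reaches divergence $\eta$ with $\tilde O(R/\eta)$ records for a fixed alphabet, and that this is optimal up to logarithmic factors. They note that their bound has one more factor $\ln R$ than that of [5]. The best lower bounds that we know of have order $R\ln R/\eta$. Mixtures of trees are analyzed in [8], again up to logarithmic factors.

We close the gap and determine the constant. For bounded alphabets, $0<\eta\le1$ and $R\to\infty$, learning a forest distribution by one forest requires, and is possible with,

$$(1+o(1))\,\frac{R\ln R}{\eta}\,\ln\frac R\eta \tag{2}$$

records. Suzuki's algorithm achieves (2) without modification. Our lower bound also shows that, for fixed large $R$ and $n\to\infty$, the worst-case loss of every forest learner exceeds (1) by a factor at least of order $\ln R$. Thus the bound of Barron and Cover [9], which controls the Hellinger risk of MDL by a code length, has no Kullback-Leibler analogue here with a constant independent of $R$.

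Two known phenomena are related. Unseen rare events produce logarithmic factors in testing mutual information [7] and in high-probability estimation of one discrete distribution [10]. Also, selection is known to be worse than averaging when no candidate model is correct [11,12]. In our example one candidate is correct, and the rare events hide which one it is.

## 2 DISCUSSION WITHOUT RESTRICTING THE LEARNED RULE

### 2.1 RULES, LEARNERS AND RISK

The attribute $X_j$, $j=1,\dots,R$, takes $\alpha_j$ values. Let $\mathcal F$ be the set of distributions that factorize over some forest on the attributes, with no order of the attributes given in advance. A learner is a possibly randomized map from $n$ independent records of $P\in\mathcal F$ to a distribution $Q$. Its worst-case risk is $\sup_{P\in\mathcal F}E\,D(P\|Q)$.

All logarithms are natural. We write $I_{ij}$ for the mutual information of $X_i$ and $X_j$, $\hat I_{ij}$ for its empirical value, $h$ for the binary entropy function, and

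$$\rho=\ln R,\qquad \Lambda=\ln(n/\rho).$$

**Assumption 1** *We have $2\le\alpha_j\le\alpha$ for a fixed $\alpha$. Limits are taken along any sequence on which $R\to\infty$ and $n/\rho\to\infty$.*

Thus $n$ may be far smaller than $R$, or arbitrarily larger.

### 2.2 THE RISK OF AVERAGING

We first record the benchmark against which selection will be measured.

**Theorem 1** *Under Assumption 1, the smallest worst-case risk among all learners is $(1+o(1))R\rho/n$.*

(Theorem 1 is proved in Appendix A.)

The upper bound uses the progressive mixture rule [11,13], applied to trees as in [8].

## 3 DISCUSSION ASSUMING THAT ONE NETWORK IS SELECTED

### 3.1 GENERAL SPARSE NETWORKS

Our lower bound applies to more than forests. Let the learner output a directed acyclic graph $g$ on the attributes, with $|g|\le(1+\beta)R$ edges, and any $Q$ that factorizes over $g$. Here $0\le\beta<1$ is fixed.

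**Example 1** *Choose $p$ by $(1-p)^n=\rho/R$. For $b=1,\dots,R$, define $P_b\in\mathcal F$ as follows. The hub $X_b$ is a uniform bit. Every other attribute is a copy of $X_b$, flipped independently with probability $p$. Other attribute values have probability zero.*

About $\rho$ columns of the database are identical to the hub's column. The learner cannot tell them from the hub, yet each is a worse parent for all the other attributes.

To measure the loss, put $\gamma=h(2p(1-p))-h(p)$. Under Assumption 1 we have $p\sim\rho/n\to0$, and so

$$\gamma\sim h(p)\sim p\ln(1/p)\sim\rho\Lambda/n. \tag{3}$$

In particular, we may assume $h(p)\le2\gamma$ and $h(p)+2\gamma\le\ln2$.

Let $\Pi_j$ be the parent set of $j$ in $g$. Under $P_b$, every $j\ne b$ satisfies

$$H(X_j\mid X_{\Pi_j})\ge h(p)+\gamma\,\bigl(2-|\Pi_j|-\mathbf 1[b\in\Pi_j]\bigr). \tag{4}$$

Indeed, the left side is $\ln2$ if there is no parent, and $h(p)+\gamma$ if there is a single parent other than $b$. It is never below $h(p)$, which is the entropy given all other attributes.

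Every $Q$ that factorizes over $g$ satisfies

$$D(P_b\|Q)\ge\sum_jH(X_j\mid X_{\Pi_j})-\ln2-(R-1)h(p).$$

Some node has no parent and contributes $\ln2$ to the sum. Apply (4) to $R-2$ nodes different from that node and from $b$, and bound the remaining term by zero. If $b$ has $t_b$ children, this gives

$$D(P_b\|Q)\ge\gamma\,(2R-6-|g|-t_b). \tag{5}$$

Now draw $b$ uniformly. Let $S$ be the set of attributes, including $b$, whose columns equal that of $b$. The likelihood of the database depends on the hub only through the hub's column. Hence, given the database and $S$, the hub is uniform on $S$ and independent of $g$. The variable $|S|-1$ is binomial with parameters $R-1$ and $\rho/R$, so

$$E\,t_b\le2R\,E\frac1{|S|}=2R\,\frac{1-(1-\rho/R)^R}{\rho}\le\frac{2R}{\rho}.$$

Therefore some fixed $b$ has $t_b\le R/\sqrt\rho$ with probability at least $1-2/\sqrt\rho$. Together with (3) and (5), this proves the following.

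**Theorem 2** *Let Assumption 1 hold and fix $0\le\beta<1$. For every learner that outputs a Bayesian network on the attributes with at most $(1+\beta)R$ edges, there is $P\in\mathcal F$ such that*

$$D(P\|Q)\ge(1-\beta-o(1))\,\frac{R\rho\Lambda}{n}$$

*with probability tending to one, and hence also in expectation. The $o(1)$ terms do not depend on the learner.*

The case $\beta=0$ includes all forests and polytrees.

For comparison with (1), take binary attributes, fix a large $R$ and let $n\to\infty$. The coefficient of $(\ln n)/n$ in (1) is at most $R-1/2$. In the worst-case risk of any forest learner it is at least $(1-o_R(1))R\ln R$.

### 3.2 DISCUSSION ASSUMING FORESTS

We now show that the constant in Theorem 2 is exact for $\beta=0$. For a penalty $c\ge0$, put

$$\pi_{ij}=(\alpha_i-1)(\alpha_j-1)c/2,\qquad \pi=\max_{i\ne j}\pi_{ij},\qquad \kappa=\pi-\min_{i\ne j}\pi_{ij}.$$

Let $N(\cdot)$ denote counts in the database.

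**Algorithm 1** (Suzuki [1])

1. *By Kruskal's method, find a forest $F$ maximizing $\sum_{\{i,j\}\in F}(n\hat I_{ij}-\pi_{ij})$.*
2. *Root each tree. If $i$ is the parent of $j$, set*
$$Q(x_j\mid x_i)=\frac{N(x_i,x_j)+a}{N(x_i)+a\alpha_j}.$$
*At a root, use the corresponding unconditional estimate.*

MDL takes $c=\ln n$, AIC takes $c=2$, and Chow and Liu take $c=0$. The value recommended in [1] is $a=1/2$. Our results hold for every way of breaking ties and choosing roots.

**Theorem 3** *Let $R\ge16$, $\Lambda\ge1$, $2\le\alpha_j\le\alpha$, $1/2\le a\le\rho$ and $0<\epsilon\le1/8$. For every $P\in\mathcal F$, Algorithm 1 satisfies*

$$E\left[nD(P\|Q)-\frac{R\max\{\rho\Lambda,\pi\}}{1-2\epsilon}\right]^+\le CR\left(\Lambda\ln\rho+\rho\ln\frac{e\rho}{a}+\kappa\right), \tag{6}$$

*where $C$ depends only on $\alpha$ and $\epsilon$.*

(Theorem 3 is proved in Appendix B.)

As in [7], the proof matches each selected edge with a true edge on the path between its ends. Apart from smaller terms, the loss of this exchange is $\Lambda$ times the probability mass that the sample has missed.

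A union bound over all exchanges would lose the constant, because there can be of order $R^3$ of them. We therefore route each exchange through a pair of centroids of the true tree. The first part then has only polylogarithmically many possibilities per true edge. The second has $R^{2+o(1)}$ possibilities in all, of which fewer than $R$ are used. This leaves an average of $(1+o(1))\ln R$ missed occurrences per edge.

**Theorem 4** *Let Assumption 1 hold.*

1. *The smallest worst-case risk among learners with output in $\mathcal F$ is $(1+o(1))R\rho\Lambda/n$. This is $(1+o(1))\Lambda$ times the unrestricted minimum.*
2. *Algorithm 1 attains it whenever $c=o(\rho\Lambda)$ and*
$$1/2\le a\le\rho,\qquad \ln(\rho/a)=o(\Lambda). \tag{7}$$
*This covers $c=0$, $2$ and $\ln n$. It always covers $a=\rho$, and it covers $a=1/2$ if $\ln\ln R=o(\ln n)$.*

Indeed, under these conditions the right side of (6) is $o(R\rho\Lambda)$ for each fixed $\epsilon$, and Theorem 2 gives the matching lower bound. For the MDL penalty, note that $\ln n=\Lambda+\ln\rho=o(\rho\Lambda)$.

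We can now make (2) precise. Let $0<\eta\le1$, possibly depending on $R$, and fix $0<\zeta<1$. If

$$n\sim(1\pm\zeta)\frac{R\rho}{\eta}\ln\frac R\eta,$$

then $\Lambda\sim\ln(R/\eta)$ and $R\rho\Lambda/n\sim\eta/(1\pm\zeta)$. With the plus sign, (6) and Markov's inequality show that MDL with $a=1/2$ has $D(P\|Q)\le\eta$ with probability tending to one, uniformly on $\mathcal F$. With the minus sign, Theorem 2 shows that every forest learner fails on some $P$ with probability tending to one. The same failure holds for fewer records, since a learner may discard records.

When the alphabets are equal, we can determine the risk for large penalties as well.

**Theorem 5** *Suppose that Assumption 1 and (7) hold, that every $\alpha_j$ equals $\alpha$, and that $c=o(n)$. The worst-case risk of Algorithm 1 is*

$$(1+o(1))\,\frac Rn\,\max\left\{\rho\Lambda,\ \frac{(\alpha-1)^2c}{2}\right\}.$$

*Hence it is asymptotically minimax among forest learners if and only if $c\le(2+o(1))\rho\Lambda/(\alpha-1)^2$.*

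(Theorem 5 is proved in Appendix C.)

## 4 Concluding Remarks

For forest sources with bounded alphabets, $R\to\infty$ and $n/\ln R\to\infty$, we have found:

- the leading term of the minimax risk, both with and without the restriction to one forest;
- that the MDL algorithm attains the restricted minimum, with its original smoothing when $\ln\ln R=o(\ln n)$; and
- for equal alphabets, the exact range of penalties $c=o(n)$ that attain it.

Open topics include:

1. whether the factor $1-\beta$ in Theorem 2 is exact for $0<\beta<1$; and
2. the exact coefficient of $(\ln n)/n$ for each fixed $R$, and the corresponding constants for growing alphabets.

### References

[1] J. Suzuki. A construction of Bayesian networks from databases based on an MDL principle. In *Uncertainty in Artificial Intelligence*, 1993.

[2] C.K. Chow and C.N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 14(3):462–467, 1968.

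[3] N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1996.

[4] V.Y.F. Tan, A. Anandkumar, and A.S. Willsky. Learning high-dimensional Markov forest distributions: analysis of error rates. *J. Machine Learning Research*, 12, 2011.

[5] C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. In *STOC*, 2021.

[6] F. Koehler. A note on minimax learning of tree models. Manuscript, 2020.

[7] A. Bhattacharyya, S. Gayen, E. Price, and N.V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*, 2021. arXiv:2011.04144.

[8] A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N.V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.

[9] A.R. Barron and T.M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37(4):1034–1054, 1991.

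[10] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. *Mathematical Statistics and Learning*, 9(1):69–144, 2026.

[11] O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

[12] A. Juditsky, P. Rigollet, and A.B. Tsybakov. Learning by mirror averaging. *The Annals of Statistics*, 36(5):2183–2206, 2008.

[13] Y. Yang. Mixing strategies for density estimation. *The Annals of Statistics*, 28(1):75–87, 2000.

## Appendix A Proof of Theorem 1

**Upper bound.** Use the first $n_1=\lceil n/\sqrt\rho\rceil$ records to fit add-one estimates $Q_T$ on each of the $R^{R-2}$ spanning trees, rooted at attribute 1. The add-one estimator from $N$ observations has expected divergence at most $(\alpha-1)/(N+1)$. Moreover,

$$E\frac{P(x_i)}{N(x_i)+1}\le\frac1{n_1+1}.$$

So $E\,D(P\|Q_T)\le R\alpha^2/n_1$ for a tree $T$ containing the true forest.

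Given $K$ fixed distributions $Q_1,\dots,Q_K$ and $n_2$ records, the progressive mixture rule [11,13] has risk at most $\min_kD(P\|Q_k)+(\ln K)/(n_2+1)$. Apply it to the $Q_T$ and the remaining records. Its risk is at most

$$\frac{R\alpha^2}{n_1}+\frac{R\rho}{n-n_1}=(1+o(1))\frac{R\rho}n.$$

**Lower bound.** Fix $0<\epsilon<1$. Let $m=\lfloor R/\rho\rfloor$ attributes, called sources, be independent uniform bits. Each other attribute is a leaf. Under our prior, each leaf independently chooses a uniform source $J$ and copies it through a binary symmetric channel. The channel is chosen to have mutual information $I=(1-\epsilon)(\ln m)/n$, which tends to zero.

The posterior factorizes over the leaves. The Bayes risk is therefore $(R-m)r_n$, where, for one leaf with entries $Y_1,Y_2,\dots$,

$$r_t=I(J;Y_{t+1}\mid Y_1,\dots,Y_t,\text{ source columns}).$$

This is the conditional entropy of $Y_{t+1}$ minus the entropy of the noise. Hence $r_t\le I$, and exchangeability of the records shows that $r_t$ is nonincreasing.

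Put $n'=\lceil(1+\epsilon^2)(\ln m)/I\rceil$. For each source, consider the log likelihood ratio, on $n'$ records, of the channel against independence.

For the true source, this has mean $n'I$ and variance $O(n'I)$. It therefore exceeds $(1+\epsilon^2/2)\ln m$ with probability tending to one. For a wrong source the likelihood ratio has mean one, so the same threshold is exceeded with probability at most $m^{-1-\epsilon^2/2}$.

Thus $J$ can be decoded with vanishing error, and Fano's inequality gives $\sum_{t<n'}r_t\ge(1-o(1))\ln m$. Consequently

$$(n'-n)r_n\ge(1-o(1))\ln m-nI=(\epsilon-o(1))\ln m,$$

so $r_n\ge(1-o(1))I/(1+\epsilon)$. Since $\ln m\sim\rho$ and $R-m\sim R$, letting $\epsilon\to0$ finishes the proof.

## Appendix B Proof of Theorem 3

Throughout, $C$ denotes constants depending only on $\alpha$ and $\epsilon$. Extend the true forest to a spanning tree $T$, over which $P$ still factorizes. We use the usual decomposition [2,7]

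$$D(P\|Q)=\Bigl(\sum_{e\in T}I_e-\sum_{f\in F}I_f\Bigr)+\sum_jD_j. \tag{B.1}$$

Here $D_j$ is the conditional divergence between the true and estimated laws of $X_j$, given its parent in $F$ if it has one.

### B.1 One cell

Let $\delta(y,z)=y\ln(y/z)-y+z\ge0$. Then $nD(P\|P')=\sum_x\delta(nP(x),nP'(x))$. We need three elementary inequalities:

$$(\sqrt y-\sqrt z)^2\le\delta(y,z), \tag{B.2}$$

$$ty-z(e^t-1)\le\delta(y,z)\quad\text{for all real }t, \tag{B.3}$$

$$\delta(y,z)\le\bigl(9+4\ln^+(y/z)\bigr)(\sqrt y-\sqrt z)^2. \tag{B.4}$$

The first follows from $\ln t\le t-1$, and the second by maximizing over $t$. For the third, if $y\le4z$ then

$$\delta(y,z)\le(y-z)^2/z\le9(\sqrt y-\sqrt z)^2.$$

If $y>4z$, then $\delta(y,z)\le y\ln(y/z)$ and $y\le4(\sqrt y-\sqrt z)^2$.

Put $\psi(t)=e^{-t}-1+t$. The function $\psi(t)/t^2=\int_0^1(1-s)e^{-st}ds$ is decreasing. It equals $1/2$ at zero and exceeds $1/4$ at $t=2$. With $L=\ln(\mu/\nu)$, we have

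$$\delta(\mu,\nu)=\mu\psi(L)=\delta(N,\nu)-\delta(N,\mu)+(\mu-N)L. \tag{B.5}$$

**Lemma 1** *For $N\ge0$, $\mu,\nu>0$ and $\theta\ge1$,*

$$\delta(\mu,\nu)\le18\theta\,[\delta(N,\mu)+\delta(N,\nu)]+(\mu-\theta N)^+L^+, \tag{B.6}$$

$$(1-2\epsilon)\,\delta(\mu,\nu)\le\delta(N,\nu)+\delta(N,\mu)/\epsilon+((1-\epsilon)\mu-N)^+L^+. \tag{B.7}$$

*Proof.* Let $s=\delta(N,\mu)+\delta(N,\nu)$. By (B.2), $(\sqrt\mu-\sqrt\nu)^2\le2s$. If $\mu\le4\nu$, then $\delta(\mu,\nu)\le18s$. Otherwise $\mu\le8s$, and

$$NL=\delta(N,\nu)-\delta(N,\mu)+\mu-\nu\le9s.$$

Now $\delta(\mu,\nu)\le\mu L\le\theta NL+(\mu-\theta N)^+L$, which proves (B.6).

For (B.7) we bound the last term of (B.5). If $L>2$, then $\psi(L)\ge L/2$, so

$$(\mu-N)L\le2\epsilon\,\delta(\mu,\nu)+((1-\epsilon)\mu-N)^+L.$$

If $L\le2$, the properties of $\psi(t)/t^2$ give $\psi(\epsilon L)\le2\epsilon^2\psi(L)$. Then (B.3) with $t=-\epsilon L$ gives

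$$\epsilon(\mu-N)L\le\delta(N,\mu)+\mu\psi(\epsilon L)\le\delta(N,\mu)+2\epsilon^2\delta(\mu,\nu).\qquad\square$$

Both inequalities also hold when $\mu=N=0$, with their last terms read as zero.

We apply the lemma only when $L\le\ln(n/\mu)=\Lambda+\ln(\rho/\mu)$. Since $\mu\ln^+(\rho/\mu)\le\rho$, we then have

$$zL^+\le z\Lambda+\rho\qquad(0\le z\le\mu). \tag{B.8}$$

### B.2 Fluctuations of the counts

Let $U$ be a tuple of at most three attributes, with repeats allowed. For a joint value $x$ of $U$, write $\mu(x)=nP(x)$. Let $\hat P$ be the empirical distribution. Fix $\theta=\ln(1/\epsilon)/(1-\epsilon)^2$ and define

$$W=\rho+\max_U\,nD(\hat P_U\|P_U),$$

$$M_U=\sum_x(\mu(x)-\theta N(x))^+,\qquad Z_U=\sum_x((1-\epsilon)\mu(x)-N(x))^+.$$

Since $\theta\ge1/(1-\epsilon)$, we have $M_U\le Z_U/(1-\epsilon)$.

A sum $N$ of independent indicators with mean $\mu$ satisfies

$$Ee^{tN}\le\exp(\mu(e^t-1)). \tag{B.9}$$

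Chernoff's method gives $\Pr[\delta(N,\mu)>w]\le2e^{-w}$. A union bound over all cells of all triples yields

$$\Pr\bigl[W/\rho>1+\alpha^3(3+t)\bigr]\le2\alpha^3e^{-t}\qquad(t\ge0). \tag{B.10}$$

Thus $W/\rho$ has a bounded second moment.

Next, $Z_U$ is the maximum of $(1-\epsilon)\mu(B)-N(B)$ over all sets $B$ of cells. By (B.9) and $1-e^{-\epsilon}\ge\epsilon(1-\epsilon)$,

$$Ee^{\epsilon Z_U}\le2^{\alpha^3}. \tag{B.11}$$

### B.3 One exchange

Call $(r,i,j,s)$ a *chain* if $i\ne j$ and the path in $T$ from $r$ to $s$ visits $i$ and then $j$. We allow $r=i$ and $s=j$.

**Lemma 2** *For a chain $(r,i,j,s)$, put $\Gamma=n(\hat I_{ij}-\hat I_{rs})$. Then $\Gamma\ge-4W$ and*

$$n(I_{ij}-I_{rs})\le36\theta\,\Gamma+CW+\Lambda(M_{ijr}+M_{ijs}).$$

*Proof.* First consider any triple in which $X_r$ and $X_j$ are independent given $X_i$. On its cells, define

$$\nu(x)=nP(x_r,x_i)P(x_j\mid x_r).$$

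Then $\sum_x\delta(\mu,\nu)=n(I_{ij}-I_{rj})$, and

$$L=\ln\frac{P(x_j\mid x_i)}{P(x_j\mid x_r)}\le\ln\frac1{P(x)}.$$

Put $\Gamma'=n(\hat I_{ij}-\hat I_{rj})$. Let $\hat D_{j|i}$ be the conditional divergence of $\hat P$ from $P$ for $X_j$ given $X_i$. It lies in $[0,W/n]$. Direct expansion gives

$$\sum_x\delta(N,\nu)-\sum_x\delta(N,\mu)=\sum_xNL=\Gamma'-n\hat D_{j|i}+n\hat D_{j|r}.$$

Hence $0\le\sum_x\delta(N,\nu)\le\Gamma'+2W$. Summing (B.6) and using (B.8), we obtain

$$\Gamma'\ge-2W,\qquad n(I_{ij}-I_{rj})\le18\theta\,\Gamma'+CW+\Lambda M_{ijr}. \tag{B.12}$$

Now write

$$\Gamma=n(\hat I_{ij}-\hat I_{rj})+n(\hat I_{rj}-\hat I_{rs}).$$

By (B.12), each summand is at least $-2W$. So $\Gamma\ge-4W$ and $n(\hat I_{ij}-\hat I_{rj})\le\Gamma+2W$. Symmetrically, $n(\hat I_{ij}-\hat I_{is})\le\Gamma+2W$.

Finally, data processing conditional on $X_s$ gives

$$I_{rj}-I_{rs}=I(X_r;X_j\mid X_s)\le I(X_i;X_j\mid X_s)=I_{ij}-I_{is}.$$

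Thus $I_{ij}-I_{rs}\le(I_{ij}-I_{rj})+(I_{ij}-I_{is})$. Apply (B.12) to both terms. $\square$

To keep the leading constant, we must control the two $M$ terms jointly.

**Lemma 3** *For each chain $(r,u,v,s)$ there is a random variable $Y_{ruvs}\ge0$ with $Ee^{Y_{ruvs}}\le4^{\alpha^3}$ and*

$$(1-\epsilon)^2(M_{uvr}+M_{uvs})\le Y_{ruvs}+2Z_{uv}.$$

*Proof.* Condition on the columns $u$ and $v$. The entries of columns $r$ and $s$ are then all independent. The count of a cell $x$ of $(u,v,r)$ has conditional mean $\bar N(x)=N(x_u,x_v)P(x_r\mid x_u)$. Put

$$Y_r=\sum_x\bigl((1-\epsilon)\bar N(x)-\ln(1/\epsilon)N(x)\bigr)^+.$$

Write $Y_r$ as a maximum over sets of cells and use (B.9) with $t=\ln\epsilon$. This shows that the conditional mean of $e^{Y_r}$ is at most $2^{\alpha^3}$.

Define $Y_s$ in the same way and set $Y_{ruvs}=Y_r+Y_s$. Conditional independence gives the moment bound.

For each cell we have

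$$(1-\epsilon)^2\mu(x)\le(1-\epsilon)\bar N(x)+P(x_r\mid x_u)\bigl((1-\epsilon)\mu(x_u,x_v)-N(x_u,x_v)\bigr)^+.$$

Subtract $\ln(1/\epsilon)N(x)$, take positive parts and sum. This gives $(1-\epsilon)^2M_{uvr}\le Y_r+Z_{uv}$, and likewise for $s$. $\square$

### B.4 All exchanges

**Matching.** Take any subset of $F$. The union of the paths in $T$ between the ends of its edges connects every pair that the subset connects. So the union has at least as many edges as the subset. By Hall's theorem there is an injection $\sigma:F\to T$ such that $\sigma(f)$ lies on the path of $f$.

Put $T_0=T\setminus\sigma(F)$ and $\Gamma_f=n(\hat I_{\sigma(f)}-\hat I_f)$. Compare the score of $F$ with those of the forests $\sigma(F)$ and $T$, using $\Gamma_f\ge-4W$ in the second comparison. We get

$$\sum_{f\in F}\Gamma_f\le R\kappa,\qquad \sum_{e\in T_0}n\hat I_e\le|T_0|\pi+R\kappa+4RW. \tag{B.13}$$

**Centroids.** We use the standard centroid decomposition of $T$. Remove a vertex that leaves components of at most half the size, and recurse on each component.

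Let $A(v)$ consist of the vertices removed from components containing $v$. It contains $v$, does not depend on the data, and has size at most $1+\log_2R\le2\rho$. The first vertex removed from a path belongs to $A(v)$ for every $v$ on that path.

For $e=\{i,j\}\in T$, let $Z_e^*$ be the maximum of $Z_U$ over tuples from $A(i)\cup A(j)$. By (B.11) and Jensen's inequality,

$$EZ_e^*\le\epsilon^{-1}\ln\bigl(2^{\alpha^3}(4\rho)^3\bigr)\le C\ln\rho. \tag{B.14}$$

There are at most $4R^2\rho^2$ chains $(r,u,v,s)$ with $u\in A(r)$ and $v\in A(s)$. Put $t_0=\ln(4R\rho^2)$, and let $V$ be the sum of $(Y_{ruvs}-t_0)^+$ over all these chains. Since $y^+\le e^y$, Lemma 3 gives

$$EV\le4^{\alpha^3}R. \tag{B.15}$$

**Matched edges.** Let $f=\{r,s\}$ and $\sigma(f)=\{i,j\}$, labeled so that $(r,i,j,s)$ is a chain. Let $u$ be the first vertex removed from the path from $r$ to $i$. Let $v$ be the first removed from the path from $j$ to $s$. Then

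$$u\in A(r)\cap A(i),\qquad v\in A(s)\cap A(j).$$

Apply Lemma 2 to the chains $(u,i,j,v)$ and $(r,u,v,s)$. Their two gaps $\Gamma$ add up to $\Gamma_f$. Apply Lemma 3 to the second chain. Each of $M_{iju}$, $M_{ijv}$ and $Z_{uv}$ is at most $2Z^*_{\sigma(f)}$, so

$$n(I_{\sigma(f)}-I_f)\le36\theta\,\Gamma_f+C\bigl(W+\Lambda Z^*_{\sigma(f)}\bigr)+\frac{\Lambda Y_{ruvs}}{1-2\epsilon}. \tag{B.16}$$

Different edges $f$ give different chains. The sum of their $Y_{ruvs}$ is therefore at most $|F|t_0+V$.

**Unmatched edges.** For $e=\{i,j\}\in T_0$, take $\nu(x)=nP(x_i)P(x_j)$. Again $L\le\ln(1/P(x))$, and

$$\sum_x\delta(N,\nu)=n\hat I_e+nD(\hat P_i\|P_i)+nD(\hat P_j\|P_j)\le n\hat I_e+2W.$$

By (B.7) and (B.8),

$$(1-2\epsilon)\,nI_e\le n\hat I_e+CW+\Lambda Z_e^*. \tag{B.17}$$

Summing (B.16) and (B.17) and using (B.13), we obtain

$$n\Bigl(\sum_{e\in T}I_e-\sum_{f\in F}I_f\Bigr)\le\frac{|F|\rho\Lambda+|T_0|\pi}{1-2\epsilon}+C\Bigl[R\kappa+RW+\Lambda\Bigl(R\ln\rho+V+\sum_{e\in T}Z_e^*\Bigr)\Bigr]. \tag{B.18}$$

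Here $|F|+|T_0|=R-1$. The bracket is nonnegative. By (B.10), (B.14) and (B.15), its expectation is at most $CR(\kappa+\rho+\Lambda\ln\rho)$.

### B.5 The parameters

Let $i$ be the parent of $j$. At a root, omit $x_i$ in what follows. Then

$$nD_j=\sum_{x_i,x_j}\delta\bigl(\mu(x_i,x_j),N(x_i,x_j)+a\bigr)-\sum_{x_i}\delta\bigl(\mu(x_i),N(x_i)+a\alpha_j\bigr),$$

and we may drop the second sum.

In each cell, $|\sqrt\mu-\sqrt N|\le\sqrt W$ by (B.2), and $a\le\rho\le W$. Hence

$$(\sqrt\mu-\sqrt{N+a})^2\le4W,\qquad \frac{\mu}{N+a}\le\frac{4W}a.$$

By (B.4), $nD_j\le4\alpha^2W\,(9+4\ln(4W/a))$, whichever parent was chosen. By (B.10), the expectation of this bound is at most $C\rho\ln(e\rho/a)$. Combining this with (B.1) and (B.18) proves (6).

## Appendix C Proof of Theorem 5

Since $\kappa=0$, the upper bound follows from Theorem 3. By Theorem 2, it remains to prove the lower bound $(1-o(1))R\pi/n$ along sequences with $\rho\Lambda\le\pi=o(n)$.

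Fix $0<\epsilon\le1/8$. Let $X_1$ be uniform. Let $X_{j+1}$ equal $X_j$ with probability $\tau$, and be a fresh uniform value otherwise. By continuity, we can choose $\tau\to0$ so that

$$nI_{j,j+1}=(1-5\epsilon)\pi.$$

By data processing, no pair has larger mutual information.

For any pair $\{i,j\}$, take $\nu=n/\alpha^2$. Eventually $|L|\le1$ in every cell, so $\psi(-\epsilon L)\le\epsilon^2L^2\le4\epsilon^2\psi(L)$. Then (B.3) with $t=\epsilon L$ gives

$$(N-\mu)L\le\delta(N,\mu)/\epsilon+4\epsilon\,\delta(\mu,\nu).$$

Using (B.5), we find

$$n\hat I_{ij}\le\sum_x\delta(N,\nu)\le(1+4\epsilon)nI_{ij}+2W/\epsilon\le(1-\epsilon)\pi+2W/\epsilon.$$

By (B.10), $W/\pi\to0$ in probability. Thus, with probability tending to one, every edge has negative score and $F$ is empty. On that event (B.1) gives

$$D(P\|Q)\ge(R-1)(1-5\epsilon)\pi/n.$$

Letting $\epsilon\to0$ proves the theorem.
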